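# Locking the Optimal State Distribution under Dynamics Shift: A Dimension-Free Polynomial Margin for Regularized Controllable Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that reuse data across dynamics often presume that optimal policies in different environments visit the same states. The exact guarantee behind State Regularized Policy Optimization needs a positive action gap, which continuous control problems typically lack. We show that a weak regularizer can supply the missing margin.

Consider a deterministic Lipschitz MDP on a compact Euclidean state space, with Lipschitz inverse dynamics and Lipschitz controllability in a fixed number of steps. For every small $\lambda>0$, there is a $\lambda$-Lipschitz bonus on pairs of consecutive states that makes one periodic orbit optimal with a Wasserstein margin of order $\lambda^{22}$. The constant depends only on the Lipschitz and controllability constants.

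With this bonus, the optimal long-run state distribution is exactly unchanged by homomorphous shifts whose Lipschitz size is below the margin. It is also stable, with no horizon factor, under small non-homomorphous or stochastic shifts. The exponent 22 cannot be lowered below $3/2$. The construction proves existence and is not an efficient algorithm.

## 1 Introduction

Reinforcement Learning (RL) agents often learn from data collected under several different dynamics. Optimal actions transfer poorly between such environments, but the states they lead to may be the same. Xue et al. [1] built State Regularized Policy Optimization (SRPO) on this observation. They justify it for *homomorphous* MDPs, which share their feasible state transitions. Their invariance theorem says that two such MDPs have the same optimal state distribution if the dynamics shift is small compared with the action gap and with $1-\gamma$.

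The action gap is zero whenever the optimal Q-function is continuous and the action space has no isolated points. Without a gap, an arbitrarily small homomorphous shift can make the optimal state distributions mutually singular (Sec. 3.1). We therefore ask:

> Can a small change of the reward make the optimal state distribution exactly invariant, over a range of dynamics that does not shrink with the dimension or the horizon?

Rewarding the agent for staying near the states of an optimal policy is not enough. The agent may still change how often it visits those states, for example by taking a shortcut where its trajectory nearly meets itself. Ergodic optimization gives qualitative answers to similar questions: for expanding maps, generic rewards have a periodic optimal measure that survives small perturbations [5]. We know of no polynomial bound on the size of the tolerated perturbation, even for the full shift on two symbols.

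This paper proves such a bound for deterministic Lipschitz MDPs that have Lipschitz inverse dynamics and are controllable in the sense of Definition 4.1. Underactuated systems are allowed. Our results are as follows.

- **A polynomial margin (Theorem 4.2).** There is an action-free bonus with Lipschitz constant $\lambda$ under which every stationary distribution loses at least $\kappa$ times its Wasserstein distance from the optimal one, where $\kappa$ is of order $\lambda^{22}$.
- **Exact transfer (Theorem 4.3).** The regularized optimum is unchanged by homomorphous shifts of Lipschitz size below $\kappa$. It also gives the long-run frequencies of every discount-optimal trajectory once $1-\gamma$ is a small enough multiple of $\kappa$.
- **General shifts (Theorem 4.4).** Under any shift of size $\varepsilon$, the regularized optimal state distribution moves by $O((\varepsilon+1-\gamma)/\kappa)$. The target may be stochastic and need not be homomorphous. Xue et al. [1] left the non-homomorphous case as future work.
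- **A limit (Proposition 4.5).** No general margin of order larger than $\lambda^{3/2}$ is possible.

The argument also yields a polynomial version of Contreras' theorem for full shifts (Corollary 4.6).

## 2 Background

### 2.1 Preliminaries

The source MDP is $(\mathcal S,\mathcal A,T,r,\gamma,\rho_0)$. The state space $\mathcal S\subset\mathbb R^d$ is compact with diameter $D$, and $\mathcal A$ is a compact metric space. The dynamics $T(s,a)$ are deterministic, continuous and $L_T$-Lipschitz in $s$. As in [1], they are inverse Lipschitz in $a$: the distance between $a$ and $a'$ is at most a constant times $|T(s,a)-T(s,a')|$. The reward $r(s,a,s')$ is Lipschitz.

The feasible transitions form the compact set
$$E=\{(s,T(s,a)):s\in\mathcal S,\ a\in\mathcal A\}\subset\mathbb R^{2d}.$$
Each $(s,s')\in E$ is produced by a unique action $I(s,s')$, and $I$ is Lipschitz. The *induced reward* is $R(s,s')=r(s,I(s,s'),s')$. We fix $L>0$ such that $R$ is $L$-Lipschitz on $E$ and $r$ is $L$-Lipschitz in $(s,s')$ for each $a$. Two such MDPs are **homomorphous** [1] if they have the same $E$. A homomorphous shift therefore changes only the induced reward.

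A *path* is a state sequence whose consecutive pairs lie in $E$. For a probability measure $\nu$ on $E$, let $\nu_1$ and $\nu_2$ be the laws of the current and the next state. We call $\nu$ **stationary** if $\nu_1=\nu_2$. An **optimal stationary distribution** maximizes the expected reward among stationary $\nu$.

The discounted state distribution of a policy is $d^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t)$. We write $W_1$ for the 1-Wasserstein distance.

### 2.2 Related Work

**State distributions under dynamics shift.** SRPO [1] and its successor ASOR [2] bound the return of a policy whose state distribution is close to a reference one. We study when optimal policies must have the same, or nearby, state distributions. The invariance theorem of [1] concerns $d^\pi$ and assumes an action gap. Our exact statements concern long-run frequencies, and they use controllability and a bonus in place of the gap.

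**Typical periodic optimization.** Hunt and Ott [3] and Yuan and Hunt [4] conjectured that optimal invariant measures are typically periodic. Contreras [5] proved this for expanding maps and generic Lipschitz functions, using the approximation rates of Bressaud and Quas [7]. Huang et al. [6] simplified and extended the proof.

Later work treats measure-theoretic typicality [8, 9], joint perturbations of a hyperbolic map and its reward [10], and shifts for which the property fails [11]. Mañé's analogous conjecture for Tonelli Lagrangians and twist maps was recently proved in the $C^2$ topology [12]. Our contribution is a stability radius that is polynomial in the size of the bonus and uniform over rewards and state spaces.

**Tools.** Selecting a robust optimum by a perturbation goes back to Ekeland's principle [13] and the isolation lemma [14]. We use the energy distance [15]. Its comparison with $W_1$ follows the random-projection argument of Carrière, Cuturi and Oudot [16]. The count in Lemma A.3 is a form of Kac's lemma [17]. An averaging principle with the same purpose, making a long cycle optimal by a weak distance penalty, underlies [12].

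## 3 Regularization with a Margin

### 3.1 Motivating Example

Let $\mathcal S=\mathcal A$ be the circle $\mathbb R/\mathbb Z$, with $T(s,a)=f(s)+a$ and $r=\cos 2\pi a$. All smooth $f$ give homomorphous MDPs. The optimal stationary state distributions are the invariant measures of $f$.

If $f$ is an irrational rotation, the only such distribution is uniform. Arbitrarily close to $f$ in $C^1$ are diffeomorphisms whose invariant measures are all supported on finitely many periodic orbits. So exact invariance fails, and the KL divergence between the old and new optima is infinite. Some change of the reward is necessary.

### 3.2 Selecting a Distribution that Can Be Locked

For a finite sequence $\sigma$ of points, let $|\sigma|$ be its length and $\mu_\sigma$ its empirical distribution. Define
$$\Psi(\mu)=\tfrac12\iint|x-y|\,d\mu(x)\,d\mu(y),\qquad w_\mu(x)=\int|x-y|\,d\mu(y).$$
The functional $\Psi$ measures spread, and its derivative $w_\mu$ is 1-Lipschitz. We select a behavior by penalizing spread, and then use the derivative at that behavior as an ordinary reward.

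**Proposition 3.1.** *Let $J$ be a function on a family of sequences, each consisting of at most $n$ points of a Hilbert space. Suppose $O$ maximizes $J(\sigma)-\lambda\Psi(\mu_\sigma)$, and let $u=-\lambda w_{\mu_O}$. Then every $\sigma$ in the family satisfies*
$$\Big(J(O)+\int u\,d\mu_O\Big)-\Big(J(\sigma)+\int u\,d\mu_\sigma\Big)\ \ge\ \frac{\lambda}{4n^4}\,W_1(\mu_\sigma,\mu_O).$$

This handles trajectories of length $n$ with no assumption on the dynamics. The margin, however, vanishes as $n\to\infty$.

### 3.3 Removing the Horizon

To remove the dependence on $n$, we make a short cycle exactly optimal among cycles of all lengths, with the spread penalty still in place.

Let $X$ be a compact subset of a Hilbert space and let $c:X\times X\to\mathbb R$ be a Lipschitz cost. In the application $X=E$, and $c$ is the negative reward plus a charge for consecutive transitions that fail to connect.

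A *cycle* is any sequence $\sigma=(x_t)_{t\in\mathbb Z/m}$ in $X$. Its mean cost is $\bar c(\sigma)=\frac1m\sum_tc(x_t,x_{t+1})$. For a finite set $Z$, let $e_Z(\sigma)=\int\operatorname{dist}(\cdot,Z)\,d\mu_\sigma$. A cycle used as $Z$ stands for its set of points. Given a weight $\alpha$ and a function $v$, define the *score*
$$G_v(\sigma)=\bar c(\sigma)+\alpha\Psi(\mu_\sigma)+\int v\,d\mu_\sigma .$$

Since $\Psi$ is concave, splitting a cycle into smaller cycles does not increase its length-weighted score. A long cycle that stays near a small set can be split cheaply. One that strays from the set can be penalized.

### 3.4 The Construction

Algorithm 1 applies this dichotomy a fixed number of times.

> **Algorithm 1: Construction of the regularizer**
>
> **Input:** a cost $c$ that is 1-Lipschitz in each argument, and $\lambda\in(0,1]$. Set $b=\lceil33/\lambda\rceil$ and $\alpha=6/b$.
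>
> 1. Let $O_0$ minimize $G_0$ over cycles of length at most $b$. Put $a_0=G_0(O_0)$.
> 2. Let $O_1$ minimize $G_0$ over cycles of length at most $b^2$ that satisfy $G_0+\frac\alpha2e_{O_0}\le a_0$. Put $\Gamma=a_0-G_0(O_1)$. If $\Gamma=0$, set $O=O_0$ and $v=\alpha\operatorname{dist}(\cdot,O_0)$, and go to line 5.
> 3. Put $\rho=2b^2\Gamma/\alpha$ and $v_1=2\alpha(\operatorname{dist}(\cdot,O_0)-\rho)_+$. Let $O_2$ minimize $G_{v_1}$ over cycles of length at most $4b^5$.
> 4. Put $v_2=v_1+\alpha\operatorname{dist}(\cdot,O_2)$ and $h=\Gamma/(16b^5)$. Let $O$ minimize $|\sigma|\,(G_{v_2}(\sigma)-\inf G_{v_2}+h)$ over all cycles. Set $v=v_2+\frac\alpha2\operatorname{dist}(\cdot,O)$.
> 5. Output $O$ and the penalty $U=v+\alpha w_{\mu_O}+\alpha\operatorname{dist}(\cdot,O)$.

The number $\Gamma$ may be arbitrarily small. It sets the scale at which lines 3 and 4 work, and it cancels from the final bounds.

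## 4 Theoretical Analysis

All proofs are in Appendix A. We begin with the controllability assumption.

**Definition 4.1 (controllable MDPs).** An MDP is *$(k,K)$-controllable* if, for every path $(s_0,\dots,s_k)$ and all $x,y\in\mathcal S$, there is a path $(\tilde s_0,\dots,\tilde s_k)$ from $x$ to $y$ with
$$\sum_{t=0}^k|\tilde s_t-s_t|\le K\big(|x-s_0|+|y-s_k|\big).$$

This is a property of $E$, so homomorphous MDPs share it. If $E=\mathcal S\times\mathcal S$, it holds with $k=K=1$.

An underactuated example is the kicked pendulum on the torus, $\omega'=\omega+g\sin\theta+a$ and $\theta'=\theta+\omega'$, with $a$ ranging over the circle. It satisfies the definition with $k=2$, and all gravities $g$ give homomorphous MDPs.

**Theorem 4.2 (polynomial margin).** *Let the MDP satisfy the assumptions of Sec. 2.1 and be $(k,K)$-controllable. There is a constant $C\ge1$, depending only on $k$, $K$ and $L_T$, with the following property. For $0<\lambda\le L$, put*
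$$\kappa=L\Big(\frac{\lambda}{CL}\Big)^{22}.$$
*Then there are a $\lambda$-Lipschitz function $u:\mathcal S\times\mathcal S\to\mathbb R$ and a closed path of length at most $(CL/\lambda)^5$, with transition distribution $\xi$, such that every probability measure $\nu$ on $E$ satisfies*
$$\int(R+u)\,d\xi-\int(R+u)\,d\nu+CL\,W_1(\nu_1,\nu_2)\ \ge\ \kappa\,W_1(\nu,\xi).\tag{1}$$

For stationary $\nu$, the third term on the left vanishes. Hence $\xi$ is the unique optimum, and suboptimality grows linearly with the distance from it. Neither $d$ nor $D$ appears in $\kappa$. Optimizing $r+u$ in place of $r$ loses at most $\sqrt2\lambda D$ of the original reward per step.

The next two theorems keep the assumptions and notation of Theorem 4.2. They use the same bonus $u$ in every environment, and $\zeta=\xi_1$ denotes the optimal state distribution of the regularized source.

**Theorem 4.3 (exact transfer).** *Let $T'$ be homomorphous to $T$, with induced reward $R'$, and suppose that $R'-R$ is $\tau$-Lipschitz on $E$.*

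1. *If $\tau<\kappa$, then $\xi$ is the unique optimal stationary distribution for the reward $r+u$ under $T'$. In particular, the optimal stationary state distribution is $\zeta$.*
2. *Suppose $\tau':=\tau+6KL(1-\gamma)<\kappa$. Take any trajectory of $T'$ that maximizes the discounted return of $r+u$ from its initial state. The empirical distribution $\nu^{(m)}$ of its first $m$ transitions satisfies*
$$W_1(\nu^{(m)},\xi)\le\frac{(C+6K)LD}{(\kappa-\tau')\,m}.$$

For the kicked pendulum with a smooth reward, $\tau=O(|g-g'|)$. The optimal torques change with gravity, while the optimal orbit stays fixed on an interval of gravities of length polynomial in $\lambda$.

The hypothesis on $\tau$ is stronger than the uniform closeness of dynamics assumed in [1]. Uniform closeness alone gives the following bound.

**Theorem 4.4 (general shifts).** *Let $P$ be any transition kernel on $\mathcal S$ with $\int|s'-T(s,a)|\,P(ds'\mid s,a)\le\varepsilon$ for all $s,a$. Fix any $\gamma\in(0,1)$ and $\rho_0$. Let $\pi$ be a policy whose normalized return $(1-\gamma)\mathbb E\sum_t\gamma^t(r+u)$ under $P$ is within $\varepsilon_\pi$ of the supremum over all policies. Then*
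$$W_1(d^\pi,\zeta)\le\frac{\varepsilon_\pi+C'L\big(\varepsilon+(1-\gamma)D\big)}{\kappa},$$
*where $C'$ depends only on $k$, $K$ and $L_T$.*

The target needs no controllability or continuity of its own, and the bound improves as the horizon grows.

One might hope for a margin proportional to $\lambda$. This is false even when every state is reachable in one step.

**Proposition 4.5.** *For each $\lambda\in(0,1/100]$, there is a finite $(1,1)$-controllable MDP with $L=1$, $L_T=0$ and $D\le2$ that has the following property. If a $\lambda$-Lipschitz $u$, a stationary $\xi$ and a number $\kappa$ satisfy (1) for all stationary $\nu$, then $\kappa\le10^4\lambda^{3/2}$.*

Finally, the construction applies to uncontrolled chaotic dynamics, where shadowing plays the role of control.

**Corollary 4.6.** *Consider the one-sided full shift on any finite alphabet, with metric $2^{-\min\{i\ge0:\,x_i\ne y_i\}}$. For every 1-Lipschitz $f$ and every $\lambda\in(0,1]$, there are a $\lambda$-Lipschitz $u$ and a periodic measure that is the unique maximizing measure of $f+u+g$ whenever $\operatorname{Lip}(g)<(\lambda/364)^{22}$.*

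## 5 Conclusion and Discussion

In controllable deterministic Lipschitz MDPs with Lipschitz inverse dynamics, a weak action-free bonus can take the place of the action gap. It makes the optimal long-run state distribution exactly invariant over a polynomially large range of homomorphous shifts and discount factors. It also makes that distribution stable under general small shifts.

**Limitations and Future Work.** The best exponent lies between $3/2$ and $22$, and we have not determined it. Our bound is far too small for practical use. The bonus depends on the source MDP, and Algorithm 1 solves global nonconvex problems. Definition 4.1 can fail when actuators saturate. Stochastic source environments and twice differentiable bonuses are not covered.

## Appendix A. Additional Derivations and Proofs

### A.1 The Spread Functional

For finitely supported probability measures on a Hilbert space, the energy distance is
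$$\mathcal E(\mu,\nu)=-\iint|x-y|\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).$$
Expanding the quadratic form $\Psi$ gives
$$\Psi(\nu)=\Psi(\mu)+\int w_\mu\,d(\nu-\mu)-\tfrac12\mathcal E(\mu,\nu).\tag{2}$$

**Lemma A.1.** *We have $\mathcal E\ge0$, so $\Psi$ is concave. If $\mu$ and $\nu$ are empirical distributions of at most $n$ points each, then $\mathcal E(\mu,\nu)\ge W_1(\mu,\nu)/(2n^4)$.*

*Proof.* Let $g$ be a standard Gaussian vector in the span of the supports. Let $F_\mu,F_\nu$ be the distribution functions of the images of $\mu,\nu$ under $x\mapsto\langle g,x\rangle$. We have $\mathbb E|\langle g,z\rangle|=\sqrt{2/\pi}\,|z|$, and on the line the energy distance equals $2\int(F_\mu-F_\nu)^2$. Therefore
$$\mathcal E(\mu,\nu)=\sqrt{2\pi}\ \mathbb E\int(F_\mu-F_\nu)^2\ge0 .$$

For empirical distributions of $n_1,n_2\le n$ points, the values of $F_\mu-F_\nu$ are multiples of $1/(n_1n_2)$. Hence $(F_\mu-F_\nu)^2\ge|F_\mu-F_\nu|/n^2$. The integral $\int|F_\mu-F_\nu|$ is the $W_1$ distance between the projected measures.

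There are at most $n^2$ pairs $(x,y)\in\operatorname{supp}\mu\times\operatorname{supp}\nu$. By a union bound, with probability at least $1/2$ all of them satisfy $|\langle g,x-y\rangle|\ge|x-y|/(2n^2)$. Every coupling of the projections lifts to a coupling of $\mu$ and $\nu$. On this event, the projected distance is therefore at least $W_1(\mu,\nu)/(2n^2)$. The claim follows from $\sqrt{2\pi}/4\ge1/2$. ∎

*Proof of Proposition 3.1.* By (2) and the maximality of $O$, the left side is at least $\frac\lambda2\mathcal E(\mu_O,\mu_\sigma)$. Apply Lemma A.1. ∎

### A.2 Two Ways to Cut a Cycle

In this subsection $c$ is 1-Lipschitz in each argument, $\alpha\le2/11$, and $G=G_v$ with $\operatorname{Lip}(v)\le4\alpha$. Repeating a cycle does not change $G$. We use two more properties.

**(Moving.)** Moving one entry of $\sigma$ by a distance $\delta$ changes $|\sigma|G(\sigma)$ by at most $3\delta$. The three terms of the score contribute at most $2\delta$, $\alpha\delta$ and $4\alpha\delta$.

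**(Splitting.)** If the edges of $\sigma$ are partitioned into cycles $\sigma_i$, then $|\sigma|G(\sigma)\ge\sum_i|\sigma_i|G(\sigma_i)$. This follows from the concavity of $\Psi$.

**Lemma A.2.** *Let $Z\subset X$ be a nonempty set of at most $z$ points, and let $B\ge1$ be an integer. For every cycle $\sigma$ there is a cycle $\sigma'$ with $|\sigma'|\le zB$ and*
$$G(\sigma')\le G(\sigma)+\frac3B\,e_Z(\sigma).$$

*Proof.* Repeat $\sigma$ so that $B$ divides its length. Some residue class modulo $B$ carries at most a $1/B$ fraction of the total distance to $Z$. Move the entries in that class to nearest points of $Z$. This raises $G$ by at most $3e_Z(\sigma)/B$.

The result is a closed walk on $Z$ whose steps are blocks of $B$ edges. It splits into simple closed walks of at most $z$ blocks each. By Splitting, one of them has a score no larger than that of the whole walk. ∎

**Lemma A.3.** *Suppose that $|\sigma|(G(\sigma)-\beta)\ge M\ge0$ for all cycles $\sigma$. Then, for every nonempty $Z\subset X$ of at most $z$ points and every cycle $\sigma$,*
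$$z\,(G(\sigma)-\beta)+3e_Z(\sigma)\ge M.$$

*Proof.* Assign each entry $x_t$ to a nearest point of $Z$. Let $N_y$ be the set of times assigned to $y$.

Fix $y$ and move only the entries in $N_y$ to $y$. If $N_y$ is nonempty, the new cycle splits at these times into $|N_y|$ cycles. Hence
$$|\sigma|(G(\sigma)-\beta)+3\sum_{t\in N_y}|x_t-y|\ \ge\ |N_y|\,M.$$
This also holds if $N_y$ is empty. Sum over $y\in Z$, divide by $|\sigma|$, and use $G(\sigma)\ge\beta$. ∎

### A.3 The Margin Theorem for Cycles

**Theorem A.4.** *Let $X$ be a nonempty compact subset of a Hilbert space. Let $c$ be $L_c$-Lipschitz in each argument, and let $0<\lambda\le L_c$. There are a $\lambda$-Lipschitz $U:X\to\mathbb R$ and a cycle $O$ of length at most $(52L_c/\lambda)^5$ with the following property. For every probability measure $\Pi$ on $X\times X$ whose two marginals both equal $\nu$,*
$$\int c\,d\Pi+\int U\,d\nu-\bar c(O)-\int U\,d\mu_O\ \ge\ L_c\Big(\frac\lambda{52L_c}\Big)^{22}W_1(\nu,\mu_O).\tag{3}$$

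*Proof.* By scaling, assume $L_c=1$, and run Algorithm 1. Note that $\alpha\le2/11$ and $3/b=\alpha/2$. Minima over cycles of bounded length exist by compactness. The feasible set in line 2 is closed and contains $O_0$, so $\Gamma\ge0$.

Steps 1 to 3 establish the following claim.

**Claim.** *The cycle $O$ has length $n\le8b^5$ and minimizes $G_v$ over all cycles, and $\operatorname{Lip}(v)\le3.5\alpha$.*

**Step 1: a global lower bound.** Every cycle of length at most $b^2$ satisfies $G_0+\frac\alpha2e_{O_0}\ge a_0-\Gamma$. For cycles that are feasible in line 2, this follows from the choice of $O_1$. For the others, the left side exceeds $a_0$.

Apply Lemma A.2 to the score $G_0+\frac\alpha2e_{O_0}$, with $Z=O_0$ and $B=b$. This gives
$$G_0(\sigma)+\alpha e_{O_0}(\sigma)\ge a_0-\Gamma\qquad\text{for all cycles }\sigma.\tag{4}$$
If $\Gamma=0$, this proves the claim. Assume from now on that $\Gamma>0$.

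**Step 2: a nearly optimal cycle of bounded length.** Feasibility of $O_1$ gives $e_{O_0}(O_1)\le2\Gamma/\alpha$. Since $|O_1|\le b^2$, every point of $O_1$ is within $\rho$ of $O_0$. So $v_1$ vanishes on $O_1$, and
$$\beta_1:=\inf G_{v_1}\le a_0-\Gamma.\tag{5}$$

Since $v_1\ge2\alpha(\operatorname{dist}(\cdot,O_0)-\rho)$, inequalities (4) and (5) give
$$G_{v_1}(\sigma)\ge\beta_1+\alpha\big(e_{O_0}(\sigma)-2\rho\big).$$
A minimizing sequence for $G_{v_1}$ therefore has $\limsup e_{O_0}\le2\rho$. Apply Lemma A.2 along this sequence, with $Z=O_0$ and $B=4b^4$. Using $b=6/\alpha$, we obtain
$$G_{v_1}(O_2)\le\beta_1+\frac{6\rho}{4b^4}=\beta_1+\frac{\alpha\Gamma}{12}.\tag{6}$$

**Step 3: exact optimality.** Let $\beta_2=\inf G_{v_2}$. Evaluating at $O_2$ and using (6) gives $\beta_2\le\beta_1+\alpha\Gamma/12$. Also $G_{v_2}\ge\beta_1+\alpha e_{O_2}$. A minimizing sequence for $G_{v_2}$ therefore has $\limsup e_{O_2}\le\Gamma/12$.

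The objective in line 4 is at least $h|\sigma|$, so its minimum $M$ is positive and attained. Apply Lemma A.3 along the minimizing sequence, with $\beta=\beta_2-h$, $Z=O_2$ and $z=4b^5$. This gives
$$M\le4b^5h+\frac{3\Gamma}{12}=\frac\Gamma2 .$$
Hence $n\le M/h\le8b^5$.

We also have $n>b$. Otherwise, $v_2\ge0$ and (5) would give
$$G_{v_2}(O)\ge G_0(O)\ge a_0\ge\beta_1+\Gamma\ge\beta_2+\Gamma-\frac{\alpha\Gamma}{12},$$
and then $M>\Gamma/2$.

Apply Lemma A.3 again, now with $Z=O$ and $z=n$. Since $M=n(G_{v_2}(O)-\beta_2+h)$, every cycle satisfies
$$G_{v_2}(\sigma)+\frac3n\,e_O(\sigma)\ge G_{v_2}(O).$$
As $3/n\le\alpha/2$, the cycle $O$ minimizes $G_v$. Finally, $\operatorname{Lip}(v)\le2\alpha+\alpha+\alpha/2$. The claim is proved.

**Step 4: the margin.** We have $\operatorname{Lip}(U)\le5.5\alpha=33/b\le\lambda$. Define
$$\ell(\sigma)=\bar c(\sigma)-\bar c(O)+\int(v+\alpha w_{\mu_O})\,d(\mu_\sigma-\mu_O).$$
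When $\Pi$ is the edge distribution of $\sigma$, the left side of (3) equals $\ell(\sigma)+\alpha e_O(\sigma)$. By (2) and the claim,
$$\ell(\sigma)=G_v(\sigma)-G_v(O)+\frac\alpha2\mathcal E(\mu_\sigma,\mu_O)\ \ge\ \frac\alpha2\mathcal E(\mu_\sigma,\mu_O)\ \ge\ 0.\tag{7}$$

Fix $\sigma$ and write $e=e_O(\sigma)$. Move every entry of $\sigma$ to a nearest point of $O$. This raises $\ell$ by at most $(2+4.5\alpha)e\le3e$. Split the result into simple cycles $\sigma_i$, with weights $p_i=|\sigma_i|/|\sigma|$. Since $\ell$ is affine in the edge distribution,
$$\sum_ip_i\,\ell(\sigma_i)\le\ell(\sigma)+3e.$$

Each $\sigma_i$ has length at most $n$. So (7) and Lemma A.1 give $W_1(\mu_{\sigma_i},\mu_O)\le4n^4\ell(\sigma_i)/\alpha$. By the triangle inequality and the convexity of $W_1$,
$$W_1(\mu_\sigma,\mu_O)\le e+\frac{4n^4}\alpha\big(\ell(\sigma)+3e\big)\le\frac{13n^4}{\alpha^2}\big(\ell(\sigma)+\alpha e\big).$$
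Since $b\le34/\lambda$, we have $n\le(52/\lambda)^5$ and $13n^4/\alpha^2\le1500\,b^{22}\le(52/\lambda)^{22}$. This proves (3) for edge distributions of cycles.

**Step 5: general measures.** Round both coordinates of $\Pi$ to a finite $\delta$-net, using the same Borel map. The result has equal marginals on a finite set, so it is a mixture of edge distributions of cycles. Inequality (3) holds for mixtures, because its left side is affine and its right side is convex. Let $\delta\to0$. ∎

### A.4 Proofs of the Results in Sec. 4

**Lemma A.5.** *There is a constant $C_0=C_0(k,K,L_T)\ge1$ with the following property. Let $z_t=(s_t,s'_t)\in E$ be a cyclic sequence whose length is divisible by $k$. Then there is a closed path of the same length whose transitions $\tilde z_t$ satisfy*
$$\sum_t|\tilde z_t-z_t|\le C_0\sum_t|s'_t-s_{t+1}|.$$

*Proof.* Divide time into blocks of length $k$. In block $j$, start at $s_{jk}$ and play the actions $I(z_t)$. The distance $\delta_t$ between the resulting state and $s_t$ satisfies $\delta_{jk}=0$ and
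$$\delta_{t+1}\le L_T\delta_t+|s'_t-s_{t+1}|.$$
So each $\delta_t$ is at most $(1+L_T)^k$ times the total mismatch in the block. Use Definition 4.1 to keep the first state and move the last state to $s_{(j+1)k}$. The corrected blocks join into the required closed path. ∎

*Proof of Theorem 4.2.* Take $X=E$, $\Lambda=3C_0L$ and
$$c\big((s,s'),(p,p')\big)=-R(s,s')+\Lambda|s'-p|.$$
This cost is $2\Lambda$-Lipschitz in each argument. Theorem A.4 gives $U$ and $O$. Let $u$ be a $\lambda$-Lipschitz extension of $-U$ to $\mathcal S\times\mathcal S$, and let $\xi=\mu_O$.

Suppose that $O$ has mean mismatch $\delta>0$. Repeat it $k$ times and apply Lemma A.5. The mean of $c+U$ changes by at most $(L+\lambda)C_0\delta-\Lambda\delta<0$, which contradicts (3). So $O$ is a closed path.

Given $\nu$, draw $(s,s')\sim\nu$. Draw $p$ so that $(s',p)$ is an optimal coupling of $\nu_2$ and $\nu_1$. Then draw $p'$ from the conditional law of $\nu$ given first coordinate $p$. The law $\Pi$ of $((s,s'),(p,p'))$ has both marginals equal to $\nu$, and
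$$\int c\,d\Pi=-\int R\,d\nu+\Lambda W_1(\nu_1,\nu_2).$$
Inequality (3) now gives (1), with $C=312C_0$. ∎

*Proof of Theorem 4.3.* For stationary $\nu$, inequality (1) gives
$$\int(R'+u)\,d(\xi-\nu)\ge(\kappa-\tau)W_1(\nu,\xi).$$
This proves part 1.

For part 2, let $V$ be the optimal discounted value of $R'+u$. This reward is $3L$-Lipschitz, since $\tau<\kappa\le L$. Given a path from $s$, Definition 4.1 provides a path from $x$ that joins it at time $k$. The transitions of the two paths differ by at most $2K|x-s|$ in total. Hence $V$ is $6KL$-Lipschitz.

Put $g(s,s')=(R'-R)(s,s')-(1-\gamma)V(s')$, which is $\tau'$-Lipschitz. The Bellman equation gives
$$(R+u+g)(s,s')\le V(s)-V(s')\qquad\text{on }E,$$
with equality along optimal trajectories. Therefore
$$\int(R+u+g)\,d\xi\le0,\qquad\int(R+u+g)\,d\nu^{(m)}\ge-\frac{6KLD}m.$$
The two marginals of $\nu^{(m)}$ are within $D/m$ in $W_1$. Substituting into (1) yields
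$$\kappa W_1(\nu^{(m)},\xi)\le\tau'W_1(\nu^{(m)},\xi)+\frac{(C+6K)LD}m .$$
Rearranging proves part 2. ∎

*Proof of Theorem 4.4.* Write $J(\pi)$ for the normalized return under $P$, and let $J^*=\int(R+u)\,d\xi$.

Draw $(s,a)$ from the discounted occupancy of $\pi$, and let $\nu$ be the law of $(s,T(s,a))$. Then $\nu_1=d^\pi$ and $\int(R+u)\,d\nu\ge J(\pi)-2L\varepsilon$. The law $d^+$ of the actual next state satisfies $d^\pi=(1-\gamma)\rho_0+\gamma d^+$. Hence $W_1(\nu_1,\nu_2)\le\varepsilon+(1-\gamma)D$, and (1) gives
$$\kappa W_1(d^\pi,\zeta)\le J^*-J(\pi)+2L\varepsilon+CL\big(\varepsilon+(1-\gamma)D\big).\tag{8}$$

It remains to find a policy with return close to $J^*$. Let $(y_t)$ be the periodic state sequence of $O$. Its normalized discounted reward, averaged over starting phases, is $J^*$. Choose a phase for which it is at least $J^*$.

At time $jk$, let $x_j$ be the current state. Use Definition 4.1 to plan a source path from $x_j$ to $y_{(j+1)k}$, within total distance $K|x_j-y_{jk}|$ of the corresponding block of $(y_t)$. The admissible paths form nonempty compact sets with closed graph in $x_j$, so the choice can be made measurably. Play the actions of this path under $P$.

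Within a block, the expected distance from the planned state is at most $C_1\varepsilon$, where $C_1=\sum_{i<k}L_T^i$. So $\mathbb E|x_j-y_{jk}|$ is at most $C_1\varepsilon$ for $j\ge1$, and at most $D$ for $j=0$. In block $j$, the expected sum of absolute reward differences from $(y_t)$ is at most
$$4KL\,\mathbb E|x_j-y_{jk}|+4kLC_1\varepsilon.$$
Summing with the discount factors gives
$$\sup J\ge J^*-4KL(1-\gamma)D-4(K+k)LC_1\varepsilon .$$
Combine this with (8) and $J(\pi)\ge\sup J-\varepsilon_\pi$. ∎

*Proof of Proposition 4.5.* Put $\delta=100\lambda$ and $n=8\lceil\lambda^{-1/2}\rceil$. For $p\in\frac1n\mathbb Z\cap[\frac18,\frac38]$ and $i\in\mathbb Z/n$, define a bit and a state by
$$q_{p,i}=\lfloor(i+1)p\rfloor-\lfloor ip\rfloor,\qquad x_{p,i}=q_{p,i}\,\mathbf e_0+\delta\,\mathbf e_{p,i},$$
where the vectors $\mathbf e$ are orthonormal. For fixed $p$, no two consecutive bits equal 1, and any $m$ consecutive bits sum to within 1 of $pm$.

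Let $\mathcal A=\mathcal S$ and $T(s,a)=a$. Give reward $-\delta(p-\frac14)^2$ to each transition $(x_{p,i},x_{p,i+1})$. Call every other transition a *jump*, and give it reward $-\delta$. Distinct transitions are at least $\sqrt2\delta$ apart, so $L=1$ is valid. Also $D\le2$.

Extend $u$ to the ambient space with the same Lipschitz constant. Write $u_{qq'}=u(q\mathbf e_0,q'\mathbf e_0)$, and normalize $u_{00}=0$. On a transition with bits $(q,q')$, the value of $u$ is within $\sqrt2\lambda\delta$ of $u_{qq'}$. Put $t=u_{01}+u_{10}$, so that $|t|\le2\lambda$. Then
$$u_{qq'}=tq+u_{01}(q'-q),$$
except for an error of at most $2\lambda$ when $q=q'=1$. That case occurs only on jumps. The term $u_{01}(q'-q)$ sums to zero around any cycle.

Let $F(p)=tp-\delta(p-\frac14)^2$. Its maximum $F^*\ge-\lambda/2$ is attained at some $p^*\in[0.24,0.26]$. Consider the reward with $u$ replaced by $u_{qq'}$ and the telescoping term dropped. A cycle without jumps has mean $F(p)$. A run of $m\ge0$ ordinary transitions followed by a jump earns at most
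$$mF^*+2\lambda+(4\lambda-\delta)\le(m+1)F^*.$$
So the optimal mean of $R+u$ is at most $F^*+\sqrt2\lambda\delta$.

Take two adjacent grid values of $p$ that enclose $p^*$. Each of their cycles is suboptimal by at most $\delta/n^2+2\sqrt2\lambda\delta\le3\lambda\delta$. Testing against $\langle s,\mathbf e_0\rangle$ shows that these two cycles are at least $1/n$ apart in $W_1$. By (1) and the triangle inequality, $\kappa/n\le6\lambda\delta$. Since $n\le16\lambda^{-1/2}$, we get $\kappa\le9600\lambda^{3/2}$. ∎

*Proof of Corollary 4.6.* Write $\theta$ for the shift and $\mathsf d$ for the metric. Take orthonormal vectors indexed by finite words. The map
$$x\mapsto\sqrt{3/8}\,\sum_{i\ge0}2^{-i}\mathbf e_{x_0\cdots x_i}$$
is an isometric embedding into a Hilbert space. Apply Theorem A.4 to $c(x,y)=-f(x)+3\,\mathsf d(\theta x,y)$ with $L_c=7$, and put $u=-U$.

For a cycle $(x^t)$, let $(y^t)$ be the periodic orbit defined by $y^t_i=x^{t+i}_0$. Then
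$$\mathsf d(x^t,y^t)=\tfrac12\mathsf d(\theta x^t,y^{t+1})\le\tfrac12\mathsf d(\theta x^t,x^{t+1})+\tfrac12\mathsf d(x^{t+1},y^{t+1}).$$
Summing gives $\sum_t\mathsf d(x^t,y^t)\le\sum_t\mathsf d(\theta x^t,x^{t+1})$. Since $f+u$ is 2-Lipschitz and mismatches are charged at rate 3, the minimizing cycle $O$ is a true orbit.

For an invariant measure $\nu$, apply (3) to the law of $(x,\theta x)$ with $x\sim\nu$. This gives
$$\int(f+u)\,d(\mu_O-\nu)\ge(\lambda/364)^{22}\,W_1(\nu,\mu_O).$$
Adding $g$ changes the left side by at most $\operatorname{Lip}(g)\,W_1(\nu,\mu_O)$, so $\mu_O$ remains the unique maximizer. ∎
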